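# How Often Can the Most Probable Winner Change? Voting Across the Noise Levels of Mallows' Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximum likelihood view of voting, votes are noisy observations of a true ranking, and the winner is the alternative most likely to head that ranking. Under Mallows' model, this winner depends on a noise parameter. We ask how many times it can change as the parameter varies and the votes stay fixed. For $n$ votes over $m$ alternatives, where $C\log^2 n\le m\le n^{o(1)}$ for a suitable constant $C$, the worst-case answer is $n^{1/2+o(1)}$. The changes can also be programmed: any sequence of $N=2^k$ winners computed by a circuit of size $s$ appears, at $N$ fixed noise levels, in a profile with $m=O(s+k^2)$ alternatives and $N^2m^{O(1)}$ votes. With no limit on the number of votes, the winner can change $2^{\Omega(m)}$ times. Our construction further shows that the agnostic rule of Elkind and Shah is $\mathcal{NP}^{\mathcal{PP}}$-hard in the ranking model when vote multiplicities are given in binary.

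## 1 INTRODUCTION

Suppose that a group ranks some alternatives in order to discover the best one. If the voters' errors follow Mallows' model [11], there is an optimal choice for each value of the noise parameter $\varphi\in(0,1)$. This choice is a Kemeny winner when the noise is low enough, and a Borda winner when it is high enough [16, 14]. Since these two rules can disagree, the winner must sometimes change in between.

Elkind and Shah [5] dealt with an unknown $\varphi$ through their *agnostic rule*, which returns every alternative that wins at some noise level. They defined it for the usual ranking model and for a variant whose ground truth is a tournament. In the latter model they computed it by visiting each interval between consecutive crossings of the likelihoods. In their simulations, with at most seven votes and seven alternatives, the winner usually did not change at all.

Their approach suggests treating the map from noise levels to winners as an object in its own right. How many times can the winner change, and which sequences of winners can occur? The likelihoods are polynomials in $\varphi$, so counting degrees gives a bound linear in the number of votes $n$. However, a profile matters only through its pairwise margins, which take $O(m^2\log n)$ bits to describe. One might therefore expect a bound polynomial in $m$ and $\log n$.

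**Our Contribution:** In the ranking model, neither guess gives the right order. For $C\log^2n\le m\le n^{o(1)}$, the maximum number of changes is $n^{1/2+o(1)}$ (Theorem 4). The upper bound follows from a classical inequality. The lower bound comes from our main result, Theorem 3, which realizes any circuit-computable sequence of $N$ winners using $N^2m^{O(1)}$ votes. If the number of votes is unrestricted, the maximum lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$ (Theorem 5).

We give two applications in the ranking model. First, the noise level can act as an existential quantifier, which makes the agnostic rule $\mathcal{NP}^{\mathcal{PP}}$-hard for profiles with binary multiplicities (Theorem 6). Second, in the above range of $m$, the VC dimension of tuning $\varphi$ on past elections is $(\frac12+o(1))\log_2n$ (Theorem 7).

The winners in our constructions have very small leads. We show that many changes are possible only if some leads are small (Theorem 2).

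## 2 RELATED WORK

Young [16] observed that the most probable winner depends on the noise level. Procaccia et al. [14] analyzed both extremes and proved that finding this winner is $\mathcal{NP}$-hard. Azari Soufiani et al. [1] proved hardness for parallel access to $\mathcal{NP}$ at every fixed $\varphi$. The closest work is that of Elkind and Shah [5], whose degree count implies at most $2nm^3$ changes in the tournament model. The same count gives $O(nm^4)$ in the ranking model. We know of no earlier study of the worst-case number of changes.

Square-root bounds on the real roots of polynomials with small coefficients are classical [6, 3]. Jacob and Nazarov [8] constructed degree-$d$ polynomials with coefficients $\pm1$ and $\Omega(\sqrt d)$ roots in $[0,1]$. Encoding such a polynomial coefficient by coefficient would take $d^{\Omega(1)}$ alternatives. We need polynomials generated by circuits of size polylogarithmic in $d$, and we build them from theta functions. One step sums a discrete Gaussian over representations of an integer by powers of two, as in the gadget lattices of Micciancio and Peikert [13].

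To turn circuits into profiles, we use Maksimenko's embedding of the Boolean quadric polytope into the linear ordering polytope [10] and McGarvey's construction [12]. Theorem 5 adapts the idea of letting the terms of a sum dominate in turn, which is familiar from real-rooted series [7] and parametric optimization [4]. Theorem 2 is in the spirit of bounds on cooling schedules [15]. The passage from few changes to small VC dimension is standard in algorithm configuration [2].

## 3 PRELIMINARIES

Let $[\ell]=\{1,\dots,\ell\}$. A *profile* $P$ is a list of rankings of $m$ alternatives. Let $d(P,\sigma)$ be the total number of pairwise disagreements between a ranking $\sigma$ and the votes in $P$. Under Mallows' model with a uniform prior, the posterior probability of $\sigma$ is proportional to $\varphi^{d(P,\sigma)}$. The *winners* at $\varphi$ are the alternatives maximizing
$$\Gamma^R_\varphi(a)=\sum_{\sigma:\,\sigma(1)=a}\varphi^{d(P,\sigma)} .$$
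In the tournament model [5], the winners instead minimize $\hat\Gamma^T_\varphi(a)=\varphi^{nm}\prod_{b\ne a}(1+\varphi^{\Delta_{ab}})$, where $\Delta_{ab}$ is the majority margin of $a$ over $b$. We work in the ranking model unless stated otherwise.

**Switch points.** A value $\varphi\in(0,1)$ is a *switch point* if the set of winners is not constant on any neighborhood of it. Let $S^R(m,n)$ and $S^T(m,n)$ be the largest numbers of switch points in the two models, over profiles with $m$ alternatives and at most $n$ votes. If two noise levels have different unique winners, a switch point lies strictly between them.

**Padding.** Appending new alternatives in a fixed order to the bottom of every vote does not affect the winners. The likelihoods of the old alternatives are multiplied by a common factor. A new alternative cannot win, since exchanging it in first place with a fixed old alternative reduces the distance to every vote.

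**Cost functions.** Write $[a,b]=\mathbb I[a\succ_\sigma b]$. A *cost function* $H(\sigma)$ is an integer affine combination of these indicators. For a cost function or a polynomial, $\|\cdot\|$ is the sum of the absolute values of the coefficients.

Two votes that both rank $b$ just above $a$, and disagree on all other pairs, add a constant plus $2[a,b]$ to $d(P,\sigma)$ [12]. Also, $-[a,b]=[b,a]-1$. Hence every $H$ is realized by a profile of at most $2\|H\|$ votes, $O(m^2)$ of them distinct, with $d(P,\sigma)=2H(\sigma)+\text{const}$. We put $\varphi=e^{-\beta/2}$, so that the winners maximize
$$L_\beta(a)=\sum_{\sigma:\,\sigma(1)=a}e^{-\beta H(\sigma)} .$$

**Circuits.** Circuits consist of NAND gates, and their size is the number of gates. Throughout, $N=2^k$, and we identify $\{0,\dots,N-1\}$ with $\{0,1\}^k$. A circuit for a function into $[\ell]$, where $\ell\ge2$, has one output gate for each value.

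## 4 UPPER BOUNDS

We use the following special case of the Erdős–Turán inequality [6].

**Fact:** A nonzero integer polynomial $p$ of degree at most $D$ has at most $16\sqrt{D\ln\|p\|}$ positive roots.

**Theorem 1.** *We have $S^R(m,n)=O(m^{7/2}\sqrt{n\log m})$ and $S^T(m,n)=O(m^3\sqrt n)$. Moreover, $S^R(m,n)\le m\cdot m!$ for all $n$.*

*Proof.* Every switch point is a root of a nonzero difference of two likelihood polynomials, and there are $\binom m2$ pairs. In the ranking model, each difference has degree at most $nm^2$ and norm at most $2(m-1)!$. In the tournament model, it has degree at most $2nm$ and norm at most $2^m$. The Fact gives the first two bounds. The last follows from Descartes' rule of signs, since each difference in the ranking model has at most $2(m-1)!$ terms. □

The *lead* of a winner is the amount by which its posterior probability of being best exceeds that of the runner-up.

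**Theorem 2.** *Suppose that the winners at $\varphi_0>\dots>\varphi_J$ have leads of at least $\varepsilon>0$, and that consecutive winners differ. Then $J\le\ln(m!)/(2\varepsilon^2)$.*

*Proof.* Let $\rho_j$ be the posterior over rankings at $\varphi_j$, and let $\bar d_j$ be the mean of $d(P,\cdot)$ under $\rho_j$. The derivative of this mean in $\ln\varphi$ is a variance, so $\bar d_j\ge \bar d_{j+1}$. Expanding the entropies gives
$$\operatorname{Ent}(\rho_j)-\operatorname{Ent}(\rho_{j+1})=\operatorname{KL}(\rho_{j+1}\,\|\,\rho_j)+(\bar d_j-\bar d_{j+1})\ln(1/\varphi_j).$$
The difference between the probabilities of the two winners moves by at least $2\varepsilon$, so the two posteriors have total variation distance at least $\varepsilon$. By Pinsker's inequality, the entropy drops by at least $2\varepsilon^2$ at each step. It always lies in $[0,\ln m!]$. □

## 5 PROGRAMMING THE WINNER

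We first show that likelihoods can simulate sums defined by circuits. We then construct sums that each respond to just one of $N$ given noise levels.

### 5.1 FROM CIRCUITS TO PROFILES

**Lemma 1.** *Consider a circuit with $g$ inputs and gates in total and $\ell$ outputs, at most one of which is true on any input. Let $T_c$ be the set of inputs on which output $c$ is true. Let $E$ be an integer quadratic polynomial in the input bits that is nonnegative on all inputs, and let $\lambda$ be a positive integer.*

*There are $m=O(g)$ alternatives, including $1,\dots,\ell$, and a cost function $H$ with $\|H\|=O(m^2\|E\|+m^3\lambda)$, such that*
$$0\le L_\beta(c)-\sum_{t\in T_c}e^{-\beta E(t)}\le m!\,e^{-\beta\lambda}\tag{1}$$
*for every $\beta>0$ and every alternative $c$, where $T_c=\emptyset$ for $c\notin[\ell]$. The number $m$ depends only on the circuit, and $H$ is computable in polynomial time.*

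*Proof.* Add gates computing the OR of the outputs. Introduce bits $b_1,\dots,b_K$ for all inputs and gates, listing the $\ell$ original outputs last.

For a gate $z=\operatorname{NAND}(x,y)$, the expression $xy+(3-2x-2y)(1-z)$ is zero if $z$ is correct and at least one otherwise. Let $V$ be the sum of these expressions and $1-b_{\rm OR}$. Thus $V=0$ exactly on correct computations with a true output. Let $Q=E+\lambda V$, written in multilinear form.

Following Maksimenko [10], create alternatives $p_i,q_i$ for $i\in[K]$, and read bits from a ranking by $b_i=[p_i,q_i]$. Let $U(\sigma)$ be the sum, over all $i<j$, of the three terms
$$[q_i,p_j],\qquad [p_i,q_i]+[q_i,q_j]-[p_i,q_j],\qquad [p_i,p_j]+[p_j,q_j]-[p_i,q_j].$$
By transitivity, each term is a nonnegative integer.

Suppose $U(\sigma)=0$ and $i<j$. If $b_i=1$ or $b_j=1$, then $[p_i,q_j]=1$. Otherwise $q_j\succ p_j\succ q_i\succ p_i$. Hence
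$$b_ib_j=b_i+b_j-[p_i,q_j].\tag{2}$$
The vanishing of the three terms now determines every comparison from the bits. Conversely, every bit vector arises from a ranking with $U=0$, as one checks for the four values of $(b_i,b_j)$ in the following ranking. It has three blocks, each in decreasing order of index:

- the alternatives $p_i$ with $b_i=1$;
- the pairs $q_i\succ p_i$ with $b_i=0$;
- the alternatives $q_i$ with $b_i=1$.

Use (2) to rewrite $Q$ as a cost function $\tilde Q$, so that $|\tilde Q|\le3\|Q\|$ on all rankings. Set
$$H=\tilde Q+(\lambda+3\|Q\|)\,U .$$
Since $\|Q\|=O(\|E\|+K\lambda)$ and $\|U\|=O(K^2)$, this has the stated norm.

A ranking costs at least $\lambda$ unless $U=V=0$. The rankings with $U=V=0$ correspond bijectively to the inputs $t\in\bigcup_cT_c$, and they cost $E(t)$. Because the outputs are listed last, such a ranking is headed by the alternative $p_i$ of its true output. Giving these alternatives the names $1,\dots,\ell$ proves (1). □

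A *selector* of length $N$ consists of a circuit computing a sign $\chi(X,t)\in\{-1,0,1\}$, a nonnegative integer quadratic polynomial $E(X,t)$, and levels $\beta_0>\dots>\beta_{N-1}>0$. Here $X\in\{0,1\}^k$, and $t$ is a vector of auxiliary bits. Its *size* is its number of inputs and gates. Define
$$F_X(\beta)=\sum_t\chi(X,t)\,e^{-\beta E(X,t)} .$$
The selector has *gap* $\gamma\in(0,1]$ if, for every $Z$,
$$F_Z(\beta_Z)-\sum_{X\ne Z}|F_X(\beta_Z)|\ge\gamma .$$

**Lemma 2.** *Take a selector of size $g$ and gap $\gamma$, and a function $f:\{0,1\}^k\to[\ell]$ with a circuit of size $s$. There is a profile with $m=O(s+g)$ alternatives whose unique winner at $\beta_Z$ is $f(Z)$, for every $Z$. It has $O(m^2\|E\|+m^3\lambda)$ votes, where $\lambda=1+\lfloor\ln(m!/\gamma)/\beta_{N-1}\rfloor$.*

*Proof.* Build a circuit with inputs $X$, $t$, a bit $b$, and a vector $o\in\{0,1\}^\ell$. Its output $c$ is true when $o$ is the $c$-th unit vector and
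$$b<1+\chi(X,t)\,\mathbb I[f(X)=c].$$
The right-hand side equals the number of admissible values of $b$. Apply Lemma 1 with exponent $E(X,t)$. For $c\in[\ell]$, the sum in (1) is
$$\sum_{X,t}e^{-\beta E(X,t)}+\sum_{X:\,f(X)=c}F_X(\beta).$$
At $\beta_Z$, the sum for $f(Z)$ exceeds that for any other $c\in[\ell]$ by at least $\gamma$. In particular, it is at least $\gamma$, while the sums for $c\notin[\ell]$ are zero. The error in (1) is less than $\gamma$. □

### 5.2 SELECTING A NOISE LEVEL

Our selector will use exponents not much larger than $N^2$. For $\operatorname{Re}w>0$ and real $\xi$, Jacobi's transformation formula states that
$$\theta(w,\xi):=\sum_{x\in\mathbb Z}e^{-wx^2+2\pi\mathrm i\xi x}=\sqrt{\pi/w}\,\sum_{l\in\mathbb Z}e^{-\pi^2(\xi-l)^2/w}.\tag{3}$$
For $w=\beta-\mathrm i\kappa$, the dominant term on the right oscillates rapidly in $\beta$. Using this requires extremely accurate trigonometric coefficients, whereas a selector has only signs. The next lemma produces such coefficients from signs.

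Let $M=2^r$ with $r\ge2$. For $u\in\mathbb Z^r$, put $\langle u\rangle=\sum_{j=0}^{r-1}2^ju_j$. For an integer $z$, let $\psi(z)=(-1)^{z/M}$ if $M$ divides $z$, and $\psi(z)=0$ otherwise.

**Lemma 3.** *For $0<\beta\le1/2$ there is a number $G_1\ge e^{-1/\beta}$ such that, for every integer $Y$,*
$$\Big|\sum_{u\in\mathbb Z^r}\psi(Y+\langle u\rangle)\,e^{-\beta|u|^2}-G_1\cos\frac{\pi Y}M\Big|\le G_1\,6^re^{-1/\beta}.$$

*Proof.* We have $\psi(z)=\frac1M\sum_he^{\pi\mathrm ihz/M}$, where $h$ ranges over the $M$ odd residues modulo $2M$. The sum over $u$ therefore equals
$$\frac1M\sum_he^{\pi\mathrm ihY/M}\,\Theta_h,\qquad\text{where }\ \Theta_h=\prod_{j=2}^{r+1}\theta(\beta,h/2^j).$$
The residues $h=\pm1$ contribute $G_1\cos(\pi Y/M)$, with $G_1=2\Theta_1/M$.

Let $\delta(\xi)$ be the distance from $\xi$ to the nearest integer. By (3),
$$1\le\frac{\theta(\beta,\xi)}{\sqrt{\pi/\beta}\;e^{-\pi^2\delta(\xi)^2/\beta}}\le3 .\tag{4}$$
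Since $\sum_{j\ge2}4^{-j}=1/12$ and $\sqrt{\pi/\beta}\ge2$, we get $G_1\ge e^{-\pi^2/(12\beta)}\ge e^{-1/\beta}$.

For every odd $h$ and every $j$, we have $\delta(h/2^j)\ge2^{-j}$. If $h\not\equiv\pm1\pmod{2M}$, take the least $j$ with $h\not\equiv\pm1\pmod{2^j}$. Then $3\le j\le r+1$ and $h\equiv2^{j-1}\pm1\pmod{2^j}$, so
$$\delta(h/2^j)^2-4^{-j}=\tfrac14-2^{-j}\ge\tfrac18 .$$
By (4), $0<\Theta_h\le3^re^{-\pi^2/(8\beta)}\Theta_1$. Summing over these $h$ and using $\pi^2>8$ gives the bound. □

**Lemma 4.** *For all sufficiently large $k$, there is a selector of length $N=2^k$ and size $O(k^2)$ with $\|E\|=O(kN^2)$ and $23N\le1/\beta_Z\le41N$ for all $Z$. For each $Z$ there is a number $G\ge e^{-62N}$ such that, uniformly in $X$ and $Z$,*
$$F_X(\beta_Z)=G\cdot\big(N\,\mathbb I[X=Z]+O(1/N)\big).\tag{5}$$
*In particular, the selector has gap $e^{-62N}$. Its circuit and exponent are constructible in time polynomial in $k$.*

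*Proof.* Take $r=3k$, so that $M=N^3$, and set
$$\kappa=\frac\pi{128N},\qquad\beta_Z=\kappa\sqrt{\frac{3N-Z}{N+Z}} .$$
These levels decrease with $Z$ and lie in $[\kappa,\sqrt3\kappa]$, which gives the bounds on $1/\beta_Z$. For $0\le j<N$, let $\xi_j,\eta_j\in[0,1/4]$ be the numbers
$$\xi_j^*=\sqrt{\frac{N+j}{32N}},\qquad\eta_j^*=\sqrt{\frac{N-j}{32N}}$$
rounded down to multiples of $1/M$.

*The selector.* The auxiliary bits encode $j$ and $r+2$ integers $x,y,u_0,\dots,u_{r-1}$ in $[-128N,128N)$. Each of these integers is a binary number of $k+8$ bits minus $128N$. Define
$$Y=M\Big(\frac{x^2-y^2}{128N}+2\xi_jx+2\eta_jy+\frac{2jX}N\Big),$$
which is an integer for $k\ge4$, and put
$$\chi=\psi(Y+\langle u\rangle),\qquad E=x^2+y^2+|u|^2 .$$
Then $\|E\|=O(kN^2)$. Computing $\chi$ takes two integer square roots, $O(1)$ multiplications and $O(k)$ additions, all on $O(k)$-bit numbers. The schoolbook algorithms use $O(k^2)$ gates.

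Fix $Z$ and $j$, and write $\beta=\beta_Z$. We first let $x,y,u$ range over all integers, and then account for the truncation.

*The sum over $x$ and $y$.* With $w=\beta-\mathrm i\kappa$,
$$\sum_{x,y}e^{-\beta(x^2+y^2)}e^{\pi\mathrm iY/M}=e^{2\pi\mathrm ijX/N}\,\theta(w,\xi_j)\,\theta(\bar w,\eta_j).$$
The choice of $\beta_Z$ gives
$$\frac1{2\beta}\le\operatorname{Re}\frac1w\le\frac3{4\beta},\qquad\frac{\pi^2}{16}\operatorname{Im}\frac1w=2\pi(N+Z).\tag{6}$$
For $0\le\xi\le1/4$ and integer $l$, we have $(\xi-l)^2-\xi^2\ge|l|/2$. So keeping only $l=0$ in (3) causes a relative error of $O(e^{-1/\beta})$. Replacing $\xi_j,\eta_j$ by $\xi_j^*,\eta_j^*$ in that term causes a relative error of $O(1/(M\beta))=O(N^{-2})$.

The squares of $\xi_j^*$ and $\eta_j^*$ have sum $1/16$ and difference $j/(16N)$. Hence (6) yields
$$\theta(w,\xi_j)\,\theta(\bar w,\eta_j)=G_2\,e^{-2\pi\mathrm ijZ/N}\big(1+O(N^{-2})\big),$$
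where
$$G_2=\frac\pi{|w|}\exp\Big(-\frac{\pi^2}{16}\operatorname{Re}\frac1w\Big)\ge\frac1\beta\,e^{-1/(2\beta)} .$$
The amplitude $G_2$ does not depend on $j$, which is the reason for using two theta functions. Taking real parts,
$$\sum_{x,y}e^{-\beta(x^2+y^2)}\cos\frac{\pi Y}M=G_2\Big(\cos\frac{2\pi j(X-Z)}N+O(N^{-2})\Big).$$

*The sum over $u$.* Apply Lemma 3 for each $(x,y)$, and put $G=G_1G_2\ge e^{-3/(2\beta)}\ge e^{-62N}$. The errors add up to at most
$$G_16^re^{-1/\beta}\,\theta(\beta,0)^2=G\cdot O(6^re^{-1/(2\beta)})=G\cdot O(N^{-2}),$$
because $6^r=N^{O(1)}$ and $1/\beta\ge23N$. Therefore
$$\sum_{x,y,u}\chi\,e^{-\beta E}=G\Big(\cos\frac{2\pi j(X-Z)}N+O(N^{-2})\Big).\tag{7}$$

*Truncation.* Every omitted term has $E\ge(128N)^2\ge\pi^2/\beta^2$. Their total absolute value is thus at most
$$e^{-\pi^2/(2\beta)}\,\theta(\beta/2,0)^{r+2}\le G\,e^{-3/\beta}N^{O(k)}=G\cdot O(N^{-2}).$$
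So (7) also holds for the truncated sum. Finally, sum (7) over $j$. The cosines add up to $N\,\mathbb I[X=Z]$, which proves (5). □

### 5.3 THE NUMBER OF SWITCH POINTS

**Theorem 3.** *For every $N=2^k$ there are noise levels $\varphi_0<\dots<\varphi_{N-1}$ with the following property. For every $f:\{0,\dots,N-1\}\to[\ell]$ computed by a circuit of size $s$, there is a profile with*
$$m=O(s+k^2)\ \text{ alternatives and }\ O\big(m^3N(N+m\log m)\big)\ \text{ votes}$$
*whose unique winner at $\varphi_X$ is $f(X)$, for every $X$.*

*Proof.* For large $k$, apply Lemma 2 to the selector of Lemma 4, with $\varphi_X=e^{-\beta_X/2}$. Here $\lambda=O(N(N+m\log m))$ and $\|E\|=O(mN^2)$. For the finitely many smaller $k$, use the first $N$ levels of one fixed longer selector. □

The theorem places no restriction on the winners between these levels. The exponent 2 of $N$ cannot be lowered, since by Theorem 1 an alternating sequence needs at least $N^2/m^{O(1)}$ votes.

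**Theorem 4.** *There is a constant $C$ such that, for all sufficiently large $n$ and all $m\ge C\log^2n$,*
$$\Omega\big(\sqrt n/\log^3n\big)\le S^R(m,n)\le O\big(m^{7/2}\sqrt{n\log m}\big).$$
*If also $m\le n^{o(1)}$, then $S^R(m,n)=n^{1/2+o(1)}$.*

*Proof.* Apply Theorem 3 to $f(X)=1+(X\bmod2)$. The profile has $O(k^2)$ alternatives, $O(k^64^k)$ votes and at least $2^k-1$ switch points. Take the largest $k$ for which this bound on the votes is at most $n$, and pad to $m$ alternatives. The upper bound is Theorem 1. □

With more votes, a smaller selector is available.

**Theorem 5.** *If the number of votes is unrestricted, Theorem 3 holds with $m=O(s+k)$, for suitable noise levels. Consequently, for large $m$,*
$$2^{\Omega(m)}\le\max_nS^R(m,n)\le m\cdot m!\,.$$

*Proof.* Write $X=\sum_j2^jx_j$. Let $B=16^N$, and let $W$ be a large integer. For $t\in\{0,1\}^k$, define
$$\chi=(-1)^{\sum_jt_j},\qquad E=W(X+1)^2+\sum_jt_j\big(1+(B^{2^j}-1)x_j\big),\qquad\beta_Z=\frac{\ln B}{2W(Z+1)} .$$
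This selector has size $O(k)$, and
$$F_X(\beta)=e^{-\beta W(X+1)^2}\prod_j\big(1-\exp(-\beta B^{2^jx_j})\big).$$
As $W\to\infty$,
$$\beta_Z^{-k}F_X(\beta_Z)\to B^{X-(X+1)^2/(2Z+2)}=B^{(Z-1)/2}\,B^{-(X-Z)^2/(2Z+2)} .$$
The last factor equals 1 for $X=Z$. Its sum over $X\ne Z$ is at most $2\sum_{l\ge1}4^{-l}=2/3$. Thus the gap is positive for large $W$, and Lemma 2 applies. An alternating $f$ and padding give the lower bound, and Theorem 1 gives the upper bound. □

## 6 THE AGNOSTIC RULE

The agnostic set $\mathrm{MLE}^R_{\rm Ag}(P)$ consists of the alternatives that win at some $\varphi\in(0,1)$. If the votes are listed one by one, this set is computable in $\mathcal P^{\#\mathcal P}=\mathcal P^{\mathcal{PP}}$: obtain the coefficients of the likelihoods from the oracle, and isolate roots as in [5]. With binary multiplicities, the noise level can choose among exponentially many counting problems.

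**Fact** (Littman et al. [9])**:** Given a Boolean formula $\Phi(X,y)$, it is $\mathcal{NP}^{\mathcal{PP}}$-complete to decide whether some $X$ makes $\Phi$ true for more than half of the assignments $y$.

**Theorem 6.** *Deciding whether a given alternative belongs to $\mathrm{MLE}^R_{\rm Ag}(P)$ is $\mathcal{NP}^{\mathcal{PP}}$-hard when vote multiplicities are given in binary.*

*Proof.* Add unused variables so that $X$ and $y$ both have $k$ bits, with $k$ sufficiently large. Let $v(X,y)$ be $1$ if $\Phi(X,y)$ is true and $-1$ otherwise, and put $v(X)=\sum_yv(X,y)$. Then $|v(X)|\le N$, and the instance is positive exactly when $v(Z)\ge1$ for some $Z$.

*Encoding the formula.* Use the selector of Lemma 4, whose exponent $E(t)$ does not depend on $X$. Fix $t_0$ with $E(t_0)=0$, and put $D=124\cdot41N^2$. Build a circuit with inputs $(X,y,t,t',b)$ and two outputs, as follows.

- If $b=0$, output 1 is true when $v(X,y)\chi(X,t)\chi(X,t')=1$, and output 2 is true when this product is $-1$.
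- If $b=1$, output 1 is false, and output 2 is true only for $X=y=0$ and $t=t'=t_0$.

We apply Lemma 1 with exponent $E(t)+E(t')+Db$. The number $m$ of alternatives is determined by the circuit, so we may set
$$\mu=246mN,\qquad\beta_*=\frac1{8m^2\mu},\qquad\lambda=D+\frac{m^2}{\beta_*} .$$
Let $H$ be the resulting cost function. For $\beta\ge\beta_*$, a range that includes every $\beta_Z$, the error in (1) is less than $e^{-\beta D}$. The sum in (1) for alternative 1, minus that for alternative 2, is
$$\sum_Xv(X)F_X(\beta)^2-e^{-\beta D}.\tag{8}$$

In a negative instance, (8) is at most $-e^{-\beta D}$. So alternative 1 loses to alternative 2 at every $\beta\ge\beta_*$.

If $v(Z)\ge1$, then (5) gives
$$\sum_Xv(X)F_X(\beta_Z)^2\ge G^2\big(N^2-O(1)\big)\ge3e^{-124N}\ge3e^{-\beta_ZD}.$$
So alternative 1 is the unique winner at $\beta_Z$.

*Excluding high noise.* It remains to prevent alternative 1 from winning when $\beta<\beta_*$. Add $4m$ new alternatives, one of which is called $z$. Evaluate $H$ on the order of the old alternatives, and add two costs:

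- $\mu$ for each pair in which a new alternative precedes an old one;
- $\nu=2(4m^2\mu+\|H\|)+1$ for each new alternative that precedes $z$.

Under the posterior, the order of the old alternatives, the order of the new ones, and their interleaving are independent. In particular, the likelihood ratios among old alternatives are unchanged.

Let $\omega$ be the probability that a new alternative comes first. At every $\beta_Z$, we have $\omega\le2^{5m}e^{-\beta_Z\mu}\le(32e^{-6})^m<1/(m+1)$. The best old alternative comes first with probability at least $(1-\omega)/m>\omega$. Hence alternative 1 still wins in a positive instance.

Now let $\beta<\beta_*$. Let $p_1$ and $p_z$ be the probabilities that $1$ and $z$ head their respective groups. The interleaving cost lies in $[0,4m^2\mu]$, and $H$ varies by at most $\|H\|$. Therefore
$$\frac\omega{1-\omega}\ge4e^{-4m^2\mu\beta},\qquad p_1\le\frac{e^{\beta\|H\|}}m,\qquad p_z\ge\frac1{1+(4m-1)e^{-\nu\beta}} .$$
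We claim that the likelihood ratio $\omega p_z/((1-\omega)p_1)$ exceeds 1.

If $\nu\beta\ge\ln(4m-1)$, then $p_z\ge1/2$, and $p_1\le1$ shows that the ratio is at least $2e^{-1/2}>1$. Otherwise $p_z\ge e^{\nu\beta/2}/(4m)$, since $-\ln(1+(4m-1)e^{-x})$ has derivative at least $1/2$ on $[0,\ln(4m-1)]$. The ratio is then at least
$$\exp\big(\beta(\nu/2-4m^2\mu-\|H\|)\big)>1 .$$

Thus alternative 1 belongs to the agnostic set exactly when the instance is positive. The profile has $O(m^2)$ distinct votes, whose multiplicities have polynomially many bits. □

## 7 TUNING THE NOISE PARAMETER

Another response to unknown noise is to choose $\varphi$ by its performance on past elections whose best alternatives are known. Call labeled profiles $(P_1,a_1),\dots,(P_h,a_h)$ *shattered* if, for every $I\subseteq[h]$, some $\varphi$ makes $a_i$ the unique winner of $P_i$ exactly for $i\in I$. Let $\mathrm{VC}(m,n)$ be the largest such $h$ for profiles with $m$ alternatives and at most $n$ votes. This dimension governs how many examples are needed to estimate the success rates of all values of $\varphi$ simultaneously, under an arbitrary distribution of elections.

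**Theorem 7.** *For a suitable constant $C$, all sufficiently large $n$, and $m\ge C\log^2n$,*
$$\tfrac12\log_2n-O(\log\log n)\le\mathrm{VC}(m,n)\le\tfrac12\log_2n+O(\log m).$$
*With unrestricted $n$, the dimension is $\Omega(m)$ and $O(m\log m)$.*

*Proof.* The switch points of $h$ profiles split $(0,1)$ into at most $2hS^R(m,n)+1$ points and open intervals, on each of which all winners are fixed. Shattering therefore requires $2^h\le2hS^R(m,n)+1$, and Theorem 1 gives both upper bounds.

For the lower bounds, let $f_i(X)$ be one plus the $i$-th bit of $X$. The noise levels in Theorem 3 do not depend on the function, so the profiles for $f_1,\dots,f_k$, each labeled with alternative 2, are shattered. Each has $O(k^2)$ alternatives and $O(k^64^k)$ votes, and can be padded to $m$ alternatives. With unrestricted votes, Theorem 5 reduces the number of alternatives to $O(k)$. □

## 8 DISCUSSION

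In the ranking model, the path from the Kemeny winner to the Borda winner can be far longer than the description of the margins. Any method that computes the agnostic rule by listing the intervals with a fixed winner must list $n^{1/2-o(1)}$ of them in the worst case, even with $O(\log^2n)$ alternatives.

Our lower bounds concern specially constructed profiles and exact maximization, so they are consistent with the decisiveness that Elkind and Shah observed on random profiles. They apply only to the ranking model, because Lemma 1 relies on the transitivity of the ground truth.

Three questions about the ranking model remain. We do not know the correct dependence on $m$ when the number of votes is constant. With unrestricted votes, there is a gap between $2^{\Omega(m)}$ and $2^{O(m\log m)}$. Finally, we have not proved an upper bound matching Theorem 6.
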